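# Identifying Sparse Hidden Markov Models from Triple-occurrences: A Sharp Threshold for Almost All Transition Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states of a sparse hidden Markov model (HMM) can be identified from the exact distribution of three consecutive emissions. Consider stationary irreducible HMMs with $N$ symbols, $K\sim\kappa N^2$ states, and $s\sim\sigma N$ transitions out of each state, where $\kappa,\sigma>0$ are fixed and $N\to\infty$. If $\sigma<2$ and $\kappa(1+\sigma)<1$, then for all but a vanishing fraction of the transition patterns, a HMM with generic parameters is identified among all such HMMs with no more states and transitions. The pattern need not be known. If $\sigma>2$ or $\kappa(1+\sigma)>1$, no pattern has this property. At $s=N/2$, where Huang, Fu and Sidiropoulos give the bound $N^2/16$, the threshold for typical patterns is therefore $2N^2/3$. This is twice the rank beyond which tensor decompositions cease to be unique.

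## 1 Introduction

A hidden Markov model (HMM) explains an observed sequence $\{Y_t\}$ through an unobserved Markov chain $\{X_t\}$. Moment methods learn it from the joint probabilities of a few consecutive emissions. Every additional emission multiplies the size of this table by the alphabet size, so it is important to know what the shortest windows determine.

Throughout, HMMs are stationary and irreducible. A model with $K$ states and $N\ge2$ symbols is given by:

- a column-stochastic matrix $M\in\mathbb R^{N\times K}$, with $M_{ak}=\Pr[Y_t=a\mid X_t=k]$;
- a matrix $\Theta\in\mathbb R^{K\times K}$, with $\Theta_{ik}=\Pr[X_t=i,X_{t+1}=k]$ and $\Theta\mathbf 1=\Theta^\top\mathbf 1=p$.

We call the support of $\Theta$ the *pattern*, and view it as a directed graph with loops allowed. The triple-occurrence probabilities are

$$
\Omega_3(a,b,c)=\sum_{i,k,j}\frac{\Theta_{ik}\Theta_{kj}}{p_k}\,M_{ai}M_{bk}M_{cj}. \tag{1}
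$$

We ask how large $K$ can be, and how dense the pattern can be, if $\Omega_3$ is to determine $(M,\Theta)$.

### 1.1 Related work

Grouping (1) by the middle state gives a canonical polyadic decomposition (CPD) with factors $M\Theta$, $M$ and $M\Theta^\top$. Uniqueness of the CPD identifies full-rank HMMs with $K\le N$. The usual remedy for $K>N$ is a longer window (Allman et al., 2009; Huang et al., 2016). For sparse patterns containing a permutation without short cycles, Sharan et al. (2017) prove generic identifiability from $2\lceil\log_NK\rceil+1$ emissions. This means five emissions when $N<K\le N^2$.

The closest work is that of Huang, Fu and Sidiropoulos (2018). They show that pairs suffice when $\Theta$ is invertible and $M$ is sufficiently scattered, which requires $K\le N$. Their Theorem 2 states that triples suffice for $K\le N^2/16$, if $M$ is generic and the transition matrix is invertible with at most $N/2$ nonzeros per row. The argument first applies the generic CPD theorem of Chiantini and Ottaviani (2012), and then recovers each row by sparse recovery. Its first step treats the three factors as generic, although for fixed $\Theta$ they are all functions of $M$. We do not use that theorem.

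This two-step approach has a ceiling. Generic CPD uniqueness is known up to rank $(1-o(1))N^2/3$ (Bocci et al., 2014). Once $K(3N-2)>N^3$, a dimension count shows that no $K$-term CPD is unique over $\mathbb C$.

### 1.2 This paper

We determine how far the constants $1/16$ and $1/2$ can be raised for typical patterns with generic parameters. In the regime $K\asymp N^2$, $s\asymp N$, the threshold for patterns with $s$ nonzeros per row is

$$
K\sim\frac{N^3}{N+s}\qquad\text{as long as } \lim s/N<2 .
$$

It decreases from $N^2$ to $N^2/3$ as $s/N$ goes from $0$ to $2$. For $s>2N$, identifiability fails for every $K$.

The impossibility result holds for every pattern. The positive result holds for almost all patterns, whereas the bound $N^2/16$ is stated for every invertible sparse transition matrix. Some exceptional patterns are unavoidable when $s>N$.

Our threshold exceeds the CPD ceiling for every $s/N<2$. The proof must therefore use the fact that the three factors in (1) come from one emission matrix and one sparse chain.

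## 2 Unknowns vs. Equations

We begin with the obstructions. For a strongly connected pattern $G$, the matrix $\Theta$ ranges over an open subset of an affine space of dimension $|G|-K$. The matrix $M$ has $K(N-1)$ free entries. "Almost every" refers to Lebesgue measure on these parameters.

**Proposition 1.** *Let $G$ be a strongly connected pattern satisfying one of the following:*

1. *$K(N-2)+|G|>N^3-N^2$;*
2. *$|G|>2NK$;*
3. *$G$ contains a full $(N+1)\times(N+1)$ submatrix.*

*Then almost every HMM with pattern $G$ belongs to a continuum of HMMs with the same pattern and the same $\Omega_3$. For pairwise co-occurrences, the same conclusion holds whenever $K>N$.*

All proofs are given in the appendix. The last statement says that sparse transitions cannot take pairwise methods beyond $K=N$ when the emissions are generic. Three emissions are thus the first case of interest.

## 3 Identifiability of Sparse HMMs from Triple-occurrence Probabilities

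**Definition 1 (identifiable pattern).** A strongly connected pattern $G$ on $K$ states is **identifiable** if almost every HMM $(M,\Theta)$ with pattern $G$ has the following property. Any stationary irreducible HMM with the same $\Omega_3$, at most $K$ states, and at most $|G|$ nonzero transitions equals $(M,\Theta)$ up to a permutation of the states.

The competing HMM may have any pattern, and its parameters need not be generic.

**Theorem 1.** *Fix $\kappa,\sigma>0$, and let $N\to\infty$ with $K/N^2\to\kappa$ and $s/N\to\sigma$. Consider the patterns on $K$ states with exactly $s$ nonzeros in each row.*

1. *If $\sigma<2$ and $\kappa(1+\sigma)<1$, the fraction of these patterns that are strongly connected and identifiable tends to one.*
2. *If $\sigma>2$ or $\kappa(1+\sigma)>1$, none of them is identifiable for large $N$.*

Every strongly connected pattern has $|G|\ge K$, so Proposition 1 excludes $K>N^2$. Taking $\sigma$ small in Theorem 1 gives the following.

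**Corollary 1.** *The largest number of states of an identifiable pattern is $(1-o(1))N^2$.*

## 4 The Jacobian at a Union of Short Cycles

Like Sharan et al. (2017), we work at a permutation contained in the pattern. We study the Jacobian of (1) at that point.

A *frame* is a permutation $k\mapsto k^+$ of the states whose cycles have length four, apart from at most three fixed points. Its inverse is written $k\mapsto k^-$, and its cycles are called *blocks*. A *framed pattern* $H=(B,E)$ consists of the frame edges $B=\{(k,k^+)\}$ and a set $E$ of other pairs.

Let $L=(\mathbb C^n)^{\otimes3}$ with $n\ge5$, and let $m_1,\dots,m_K\in\mathbb C^n$ be generic. Here *generic* means that all coordinates are algebraically independent over $\mathbb Q$. Define

$$
\begin{aligned}
D_k(b)&=b\otimes m_{k^+}\otimes m_{k^{++}}+m_{k^-}\otimes b\otimes m_{k^+}+m_{k^{--}}\otimes m_{k^-}\otimes b,\\
c_{ik}&=m_{i^-}\otimes m_i\otimes m_k+m_i\otimes m_k\otimes m_{k^+}.
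\end{aligned}
$$

The *columns* of $H$ are the $nK$ emission columns $D_k(e_a)$ and the edge columns $c_{ik}$ for $(i,k)\in E$. Their span is $U(H)$. We call $H$ **independent** if its columns are linearly independent. Deleting edges of $E$ preserves independence.

**Proposition 2.** *If $(B,E)$ is independent and $B\cup E$ is strongly connected, then $B\cup E$ is identifiable with $N=n+4$ symbols.*

A few spare symbols thus turn a rank condition into global uniqueness, including recovery of the pattern. Massarenti and Mella (2024) obtain an analogous implication for secant varieties from one spare summand.

For the next three propositions, fix $\gamma\in(0,1)$ and a frame. Put each non-frame pair in $E$ independently with probability $q$, and assume

$$
K\ge\gamma n^2,\qquad qK\le(2-\gamma)n,\qquad nK+qK^2\le(1-\gamma)n^3. \tag{2}
$$

Implied constants depend only on $\gamma$, and "with high probability" means with probability tending to one as $n\to\infty$.

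For a four-dimensional subspace $R\subset\mathbb C^n$, define the *test space*

$$
T(R)=\mathbb C^n\otimes R\otimes R+R\otimes\mathbb C^n\otimes R+R\otimes R\otimes\mathbb C^n .
$$

Its dimension is $d_T=48n-128$. Take $r=\lfloor\gamma n^2/400\rfloor$ generic test spaces $T_1,\dots,T_r$, and put

$$
\Delta(H)=nK+|E|+rd_T-\dim\big(U(H)+T_1+\dots+T_r\big).
$$

This is the dimension of the space of linear relations among the columns and bases of the test spaces.

**Proposition 3.** *Under (2), $\mathbb E\,\Delta(H)=O(n^{8/3})$.*

**Proposition 4.** *Under (2), with high probability $T(R)\cap U(H)=0$ for generic $R$.*

**Proposition 5.** *Under (2), with high probability $H$ is independent.*

Proposition 3 gives nearly full rank, but even a one-dimensional kernel would prevent us from applying Proposition 2. The passage to an exact statement occurs in Proposition 4. We show that $T(R)\cap U(H)$ depends on only $o(n)$ of the vectors $m_k$. If it were nonzero, symmetry would force $U(H)$ to contain almost all of a nonzero $GL_n$-submodule of $L$, which Proposition 3 forbids. Proposition 4 in turn forces any dependence to involve a positive fraction of $n^3$ edges, and this leads to Proposition 5.

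Several tools come from other problems. Lemma 1 below is a version of the stationarity argument of Ådlandsvik (1988), Nenashev (2017), and Blomenhofer and Casarotti (2023, 2025). Lemma 3 uses generic vectors in subspaces, as in Lovász (1977), and a random ordering, as in Villányi (2025). Studying the edges spanned by a random edge set is a method from rigidity theory (Lew et al., 2023; Peled and Peleg, 2024). Peled (2026) also passes from approximate to exact independence by excluding small dependencies.

## 5 Conclusion

For typical patterns with $K\asymp N^2$ and $s\asymp N$, two counts govern generic identifiability from triples. The parameters must fit into about $N^3$ probabilities, and the transitions must fit into the $2NK$ entries of $M\Theta$ and $M\Theta^\top$. Our results concern exact probabilities and leave the boundary of this region undecided. They do not provide an efficient algorithm or a sample complexity bound.

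# Appendix

## A Proof of Proposition 1

On a strongly connected graph with $v$ vertices and $e$ edges, the balanced edge weights of total mass one form an affine space of dimension $e-v$. The HMM therefore has $K(N-2)+|G|$ parameters.

By stationarity, $\Omega_3$ is such a weighting of the graph with edges $(a,b)\to(b,c)$. It lies in an affine space of dimension $N^3-N^2$. The rational map (1) has locally constant rank outside a null set, so the constant rank theorem proves case 1. Similarly, the pairwise table lies in a space of dimension $N^2-N$. There are at least $K(N-1)$ parameters, which proves the claim about pairs.

In cases 2 and 3 there is a nonzero $Z$ supported on $G$ with $MZ=MZ^\top=0$. In case 2, these are $2NK$ linear equations in $|G|$ unknowns. In case 3, take $Z=uv^\top$, where $u$ and $v$ are nonzero vectors in $\ker M$ supported on the rows and the columns of the submatrix, respectively.

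Since $\mathbf 1^\top M=\mathbf 1^\top$, we have $Z\mathbf 1=Z^\top\mathbf 1=0$. For small $\epsilon$, replacing $\Theta$ by $\Theta+\epsilon Z$ preserves the pattern, $p$, $M\Theta$ and $M\Theta^\top$. It therefore preserves $\Omega_3$. **Q.E.D.**

## B Proof of Proposition 2

Put $G=B\cup E$. With $p=\Theta\mathbf 1$ and entrywise division, define

$$
\tau_\Theta(u,v,w)=u^\top\Theta\operatorname{Diag}(v/p)\,\Theta w .
$$

The entries of $\Omega_3$ are the values of $\tau_\Theta$ on rows of $M$. Call the first $N-1$ rows $x_1,\dots,x_n,y_1,y_2,y_3$, and put $\theta=(\Theta,x_1,\dots,x_n)$.

Let $\psi(\theta)$ list the values of $\tau_\Theta$ on triples from $\{\mathbf 1,x_1,\dots,x_n\}$. The rows of $M$ sum to $\mathbf 1$, so $\Omega_3$ determines $\psi(\theta)$. Also define the linear map

$$
\Gamma u=\big(\tau_\Theta(u,x_a,x_b),\ \tau_\Theta(x_a,u,x_b),\ \tau_\Theta(x_a,x_b,u)\big)_{a,b\le n}.
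$$

**Step 1: $\Gamma$ and the differential of $\psi$ are generically injective.** It suffices to check this at $\Theta=C/K$, where $C$ is the permutation matrix of the frame, with $m_k=(x_{1k},\dots,x_{nk})$ generic. By homogeneity we may use $\Theta=C$, where $\tau_C(u,v,w)=\sum_ku_{k^-}v_kw_{k^+}$.

If $\Gamma u=0$, then $\sum_ku_kD_k(e_1)=0$, and independence gives $u=0$.

Now perturb $m_k$ by $b_k$, and $C$ by a matrix $Z$ supported on $G$. Write $f_k=m_{k^-}\otimes m_k\otimes m_{k^+}$. The derivative of the tensor $(\tau_\Theta(x_a,x_b,x_c))$ is

$$
\sum_kD_k(b_k)+\sum_{(i,k)\in E}Z_{ik}(c_{ik}-f_i)+\sum_kZ_{k^-k}f_k. \tag{3}
$$

We have $D_k(m_k)=f_{k^-}+f_k+f_{k^+}$. The eigenvalues of $I+C+C^\top$ lie in $\{3,1,-1\}$, so the $f_k$ form a basis of the span of the $D_k(m_k)$. If (3) vanishes, independence therefore gives a vector $\lambda$ with

$$
Z|_E=0,\qquad b_k=\lambda_km_k,\qquad Z_{k^-k}=-(\lambda_{k^-}+\lambda_k+\lambda_{k^+}).
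$$

In this direction the derivative of $\tau_\Theta(x_a,\mathbf 1,x_b)$ is $-\tau_C(x_a,\lambda,x_b)$. The analogous identities hold with $\mathbf 1$ in the other two positions. So if the whole derivative of $\psi$ vanishes, then $\Gamma\lambda=0$ and the perturbation is zero.

**Step 2: a competitor is a linear change of coordinates.** Almost every $(M,\Theta)$ has algebraically independent free coordinates. Fix such a point. There $\Gamma$ is injective, and $\Theta$ is invertible because $C$ is. By Step 1 and the Jacobian criterion, $\mathbb Q(\psi(\theta))$ has transcendence degree $|G|+(n-1)K$, the same as $\mathbb Q(\theta)$.

Mark the objects of a competing HMM with primes. The field $\mathbb Q(\theta')$ contains $\psi(\theta)$, and its transcendence degree is at most $|G'|+(n-1)K'$. Since $|G'|\le|G|$ and $K'\le K$, it follows that $K'=K$ and that $\theta'$ is algebraic over $\mathbb Q(\psi(\theta))$. The entries of $y_1,y_2,y_3$ are thus algebraically independent over $\mathbb F=\mathbb Q(\theta,\theta')$.

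Corresponding rows $u,u'$ of $M,M'$ satisfy $\Gamma u=\Gamma'u'$. A functional over $\mathbb F$ that annihilates the range of $\Gamma'$ therefore annihilates $\Gamma y_1$. By algebraic independence it annihilates the range of $\Gamma$. Both maps have $K$ columns and $\Gamma$ is injective. Hence $\Gamma'$ is injective, and $\Gamma=\Gamma'Q$ for some $Q\in GL_K(\mathbb F)$.

It follows that $u'=Qu$ for every row. Summing over the rows gives $Q\mathbf 1=\mathbf 1$.

**Step 3: $Q$ is a permutation.** The equality

$$
\tau_\Theta(y_1,y_2,y_3)=\tau_{\Theta'}(Qy_1,Qy_2,Qy_3)
$$

has coefficients in $\mathbb F$, so it holds identically in $y_1,y_2,y_3$. Setting $y_3=\mathbf 1$ gives $\Theta=Q^\top\Theta'Q$. Substituting this back and cancelling $\Theta$ gives

$$
Q\operatorname{Diag}(v/p)Q^\top=\operatorname{Diag}(Qv/p')\quad\text{for all }v.
$$

Taking $v=e_k$ shows that column $k$ of $Q$ has a single nonzero entry. Since $Q$ is invertible and $Q\mathbf 1=\mathbf 1$, it is a permutation matrix. Finally, $M'=MQ^\top$ and $\Theta'=Q\Theta Q^\top$. **Q.E.D.**

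## C Proof of Proposition 3

The group $GL_n$ acts on all three factors of $L$ at once. A *submodule* is an invariant subspace. We use two standard consequences of Schur–Weyl duality:

- Every nonzero submodule has dimension at least $\binom n3$.
- The orthogonal projector onto a submodule $L'$ has the form $P=\sum_{\pi\in S_3}\alpha_\pi\pi$, where $\pi$ permutes the tensor factors.

Applying $P$ to $e_1\otimes e_2\otimes e_3$ shows that $|\alpha_\pi|\le1$. Taking traces then gives

$$
\alpha_{\rm id}=\dim L'/n^3+O(1/n). \tag{4}
$$

**Lemma 1.** *Let $X_1,\dots,X_u\subset L$ be subspaces defined over $\mathbb Q$, each of dimension at most $d$. Let $V_\nu$ be the sum, over $j$, of $\nu_j$ generic $GL_n$-translates of $X_j$. Then some submodule $L'$ satisfies*

$$
\dim V_\nu\ge\dim L'+\sum_j\nu_j\big(\dim X_j-\dim(X_j\cap L')\big)-u^2d^2 .
$$

*Proof.* For a further generic $g$, put $\Phi(\mu)=\sum_j\dim(gX_j\cap V_\mu)$. This function is monotone in $\mu$ and takes values in $\{0,\dots,ud\}$. Starting from $\nu$, repeatedly lower every positive coordinate by one. Within $ud$ steps we reach a vector $\mu$ at which the next step does not change $\Phi$.

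By monotonicity and symmetry, deleting any one summand of $V_\mu$ leaves each space $gX_j\cap V_\mu$ unchanged. These spaces therefore do not depend on any of the translations defining $V_\mu$. By equivariance they equal $gA_j$ for fixed subspaces $A_j$. The submodule $L'$ generated by the $A_j$ lies in every generic sum with multiplicities $\mu$.

Replace one summand of $V_\mu$ by a fresh translate. The new sum contains $L'$ and all the other summands, and it meets the removed summand inside $L'$. Hence the images of the summands in $L/L'$ form a direct sum. This gives the stated bound for $\mu$, with no error term. Passing from $\nu$ to $\mu$ discarded at most $u^2d$ summands. ∎

Call $m_{i^-}\otimes m_i\otimes\mathbb C^n$ the *row fiber* of $i$, and $\mathbb C^n\otimes m_k\otimes m_{k^+}$ the *column fiber* of $k$. These two fibers are the *ends* of the pair $(i,k)$. For a set $F$ of fibers, let $\ell_F$ be their sum. Let $W_*$ be the span of the emission columns and $T_1,\dots,T_r$.

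**Lemma 2.** *If $nK+n|F|\le(1-\gamma)n^3$, then*

$$
\dim(W_*+\ell_F)\ge nK+n|F|+rd_T-O(n^2).
$$

*Proof.* Discard the fixed points of the frame. Each remaining block has one of $2^8$ types, according to which of its fibers belong to $F$.

For each type, set the four vectors of the block equal to $e_1,\dots,e_4$. For every $a\ge5$, take the vectors $D_k(e_a)$ and the vectors of the selected fibers with free factor $e_a$. Let $X$ be the span of all these vectors.

Remove from each $D_k(e_a)$ the terms that lie in selected fibers. Its middle term always remains. We obtain a basis of $X$ whose members have disjoint supports. Within one member, each term has three distinct indices. Different terms have different index sets, because $\{k^+,k^{++}\}$, $\{k^-,k^+\}$ and $\{k^{--},k^-\}$ are distinct on a four-cycle. So every basis vector $v$ satisfies $\langle v,\pi v\rangle=0$ for $\pi\ne{\rm id}$. If $P_X$ is the orthogonal projector onto $X$, it follows that

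$$
\dim(X\cap L')\le\operatorname{Tr}(P_XP)=\alpha_{\rm id}\dim X. \tag{5}
$$

The space $W_*+\ell_F$ contains a generic translate of the appropriate $X$ for each block, together with the $r$ test spaces. The dimensions of the block spaces add up to some $d_0$ with

$$
nK+n|F|-O(n^2)\le d_0\le(1-\gamma)n^3 .
$$

Apply Lemma 1 with $u\le257$ and $d\le48n$. If $L'=0$, the claim follows. Otherwise $\lambda=\dim L'/n^3\ge1/7$ for large $n$. By (4) and (5), the dimension is then at least

$$
\lambda n^3+(1-\lambda)d_0-O(n^2)\ge d_0+\gamma n^3/7-O(n^2).
$$

This suffices, since $rd_T\le\gamma n^3/7$. ∎

**Lemma 3.** *Fix a subspace $W\subset L$. Enlarge it to $W'$ by adding $h\ge1$ vectors from every fiber, chosen generically with respect to $W$. Let $F$ be the set of fibers contained in $W'$. Then at most $2Kn^2/h$ non-frame pairs $e$ have $c_e\in W$ and an end outside $F$.*

*Proof.* The pairs with $c_e\in W$ form a bipartite graph on the $2K$ fibers. Repeatedly delete a vertex outside $F$ whose current degree is at most $n^2/h$. If the bound fails, a nonempty set $S$ of vertices outside $F$ remains. Each of them has more than $n^2/h$ neighbors in $S\cup F$.

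Add the fibers of $S$ to $W+\ell_F$ in uniformly random order. Suppose that $n$ neighbors $k$ of the row fiber of $i$ are already present. Then the corresponding vectors $m_{i^-}\otimes m_i\otimes m_k$ are present too. They span the fiber, since any $n$ of the $m_k$ form a basis. The same holds for column fibers.

A vertex of degree $\delta$ has fewer than $n$ neighbors already present with probability at most $n/(\delta+1)<h/n$. In that event it adds at most $n$ dimensions, and otherwise it adds none. Taking expectations,

$$
\dim(W+\ell_F+\ell_S)-\dim(W+\ell_F)<h|S|.
$$

On the other hand, consider one of the added vectors in a fiber of $S$. The span of $W$, $\ell_F$ and all the other added vectors lies in $W'$, so it does not contain that fiber. By genericity it does not contain this vector. The $h|S|$ added vectors in the fibers of $S$ are thus independent modulo $W+\ell_F$, a contradiction. ∎

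We now prove the proposition. Put $h=\lceil n^{1/3}\rceil$. Choose a sequence of generic vectors in each fiber, and call them *pins*. Let $W_j(E)$ be the span of $W_*$, the edge columns of $E$, and the first $j$ pins of every fiber. Let $F_j(E)$ be the set of fibers contained in $W_j(E)$, and let

$$
E_j=\{e\in E:\ c_e\in W_j(E\setminus e)\}.
$$

The sets $E_j$ increase with $j$, and $\mathbb E|E|\le n^3$. So there is a deterministic $j\le h^2$ with

$$
\mathbb E\,|E_{j+h+1}\setminus E_j|\le n^3/h. \tag{6}
$$

Put $F=F_{j+h}(E)$, and let $E[F]$ be the set of edges of $E$ with both ends in $F$.

**Edges outside $E_{j+h+1}$ are independent modulo $W_*+\ell_F$.** Let $e$ be such an edge. Suppose a fiber of $F$ were not contained in $W_{j+h}(E\setminus e)$. Its next pin would lie in $W_{j+h}(E)$ but not in $W_{j+h}(E\setminus e)$. This would give $c_e\in W_{j+h+1}(E\setminus e)$, contrary to the choice of $e$. Thus $W_{j+h}(E\setminus e)$ contains $W_*+\ell_F$ and all the other edge columns, but not $c_e$. Consequently,

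$$
\dim W_{j+h}(E)\ge\dim(W_*+\ell_F)+|E|-|E_{j+h+1}|. \tag{7}
$$

**Most of $E_j$ lies in $E[F]$.** Call a non-frame pair $e$ *bad* if $c_e\in W_j(E\setminus e)$ and some end of $e$ is outside $F_{j+h}(E\setminus e)$. Every edge of $E_j\setminus E[F]$ is bad. The event that $e$ is bad is independent of the event $e\in E$. Lemma 3, applied to $W_j(E)$, bounds the number of bad pairs outside $E$. Therefore

$$
\mathbb E\,|E_j\setminus E[F]|\le\frac q{1-q}\cdot\frac{2Kn^2}h=O(n^3/h). \tag{8}
$$

**The set $E[F]$ is small enough.** For a fixed set of $a$ row fibers and $b$ column fibers, the number of edges between them is binomial. Its mean is at most $qab\le\min\{n(a+b),qK^2\}$. Bernstein's inequality bounds the probability of exceeding the mean by $3n^{5/2}$ by $e^{-2n^2}$, for large $n$. There are only $4^K\le4^{n^2}$ sets of fibers. Hence

$$
|E[F]|\le\min\{n|F|,qK^2\}+\xi,\qquad \xi\ge0,\quad\mathbb E\xi=O(n^{5/2}).
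$$

Apply Lemma 2 to a subset of $F$ of size $\min\{|F|,\lfloor qK^2/n\rfloor\}$, which (2) permits. This gives

$$
\dim(W_*+\ell_F)\ge nK+rd_T+|E[F]|-\xi-O(n^2). \tag{9}
$$

Removing the pins lowers the dimension in (7) by at most $2K(j+h)=O(n^{8/3})$. Combining (7) and (9),

$$
\Delta(H)\le|E_{j+h+1}\setminus E_j|+|E_j\setminus E[F]|+\xi+O(n^{8/3}).
$$

Taking expectations and using (6) and (8) completes the proof. **Q.E.D.**

## D Proof of Proposition 4

Write $a(H)=\dim(T(R)\cap U(H))$ for generic $R$. Let $H-\beta$ be obtained by deleting the block $\beta$ and all edges incident to it. Call $\beta$ *pivotal* if $a(H-\beta)<a(H)$.

**Lemma 4.** *Suppose that $a(H)>0$ and that all in-degrees and out-degrees of $E$ are at most $3n$. Let $\Pi$ be a union of blocks that contains all pivotal blocks and has $\rho\le n-4$ states. Then some nonzero submodule $L'$ satisfies*

$$
\dim(U(H)+L')-\dim U(H)\le7n^2\rho .
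$$

*Proof.* The space $T(R)\cap U(H)$ is a $GL_n$-equivariant rational function, with values in a Grassmannian, of a basis of $R$ and the vectors $m_k$. For a block $\beta$ outside $\Pi$ it equals $T(R)\cap U(H-\beta)$, so it does not depend on the vectors of $\beta$. It is therefore a function of the basis of $R$ and of $V=(m_k)_{k\in\Pi}$ alone.

Linearly independent tuples of these $\rho+4$ vectors form a single $GL_n$-orbit. Take a nonzero rational vector $w$ in the value of the function at $(e_1,\dots,e_4;\,e_{n-\rho+1},\dots,e_n)$. Equivariance gives

$$
[\,Y\mid V\,]^{\otimes3}w\in U(H) \tag{10}
$$

for generic $Y\in\mathbb C^{n\times(n-\rho)}$, and hence for every $Y$.

Since $w\in T(\operatorname{span}\{e_1,\dots,e_4\})$, each of its terms has at most one index among the last $\rho$. Write $w=w_0+w_1$ according to the number of such indices. The two parts of (10) have different degrees in $Y$, so (10) holds for each part separately.

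If $w_0\ne0$, its images under all $Y$ span a nonzero submodule contained in $U(H)$, and we are done.

Otherwise $w=w_1$, and (10) is linear in $V$. Let $\Lambda(V)$ be the span of its left side over all $Y$. The space $U^-=U(H-\Pi)$ does not involve $V$. At most $n\rho+6n\rho$ columns were deleted to obtain it, so

$$
\dim(U^-+\Lambda(V))-\dim U^-\le7n\rho .
$$

This holds for generic $V$. Rank cannot increase under specialization, so it holds for every $V$.

Choose a column of $V$ on which (10) depends. Let $V_x$ have $x$ in that column and zeros elsewhere. Then $L'=\sum_{x\in\mathbb C^n}\Lambda(V_x)$ is a nonzero submodule. By linearity, $L'=\sum_{a=1}^n\Lambda(V_{e_a})$. Its dimension modulo $U^-$, and hence modulo $U(H)$, is at most $7n^2\rho$. ∎

Let $H$ have $t_0$ four-cycles, and put $t_1=\lfloor(1+\gamma/8)t_0\rfloor$. Add four-cycles one at a time, sampling the new pairs with probability $q$. This gives $H=H_{t_0}\subset\dots\subset H_{t_1}$. The last pattern satisfies (2) with $\gamma/2$ in place of $\gamma$. Let $r$ and $\Delta$ refer to it.

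Each test space adds at most $d_T-a(H_{t_1})$ dimensions to $U(H_{t_1})$. Thus $r\,a(H_{t_1})\le\Delta$, and Proposition 3 gives

$$
\mathbb E\,a(H_{t_1})=O(n^{2/3}). \tag{11}
$$

Next, let $L'$ be any nonzero submodule, with projector $P$. The vectors $P(e_1\otimes e_2\otimes e_a)$ for $a\ge5$ are nonzero and have disjoint supports. By equivariance, $\dim(T_i\cap L')\ge n-4$ for each $i$. Replacing each $T_i$ by $T_i\cap L'$ cannot enlarge the space of relations. So, simultaneously for all nonzero submodules $L'$ and all $t\le t_1$,

$$
\dim(U(H_t)+L')-\dim U(H_t)\ge r(n-4)-\Delta. \tag{12}
$$

The four-cycles of $H_t$ are exchangeable. The expected number of pivotal ones is therefore at most $t\,(\mathbb Ea(H_t)-\mathbb Ea(H_{t-1}))$. These differences telescope, so by (11) this expectation is $O(n^{2/3})$ for some deterministic $t\in(t_0,t_1]$.

For this $t$, let $\Pi$ consist of the pivotal blocks and the fixed points. By the Markov and Chernoff inequalities, with high probability $\rho\le n^{3/4}$, $\Delta\le n^{11/4}$, and all degrees are at most $3n$. On this event the bound of Lemma 4 is $O(n^{11/4})$, whereas the right side of (12) has order $n^3$. Hence $a(H_t)=0$, and so $a(H)=0$. **Q.E.D.**

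## E Proof of Proposition 5

**Lemma 5.** *Let $H'$ be a framed pattern with a block $\beta$. Suppose that $H'-\beta$ is independent and $a(H'-\beta)=0$. Suppose also that each state of $\beta$ has at most $n-1$ outgoing and at most $n-1$ incoming non-frame edges. Then $H'$ is independent.*

*Proof.* Multiply the vectors of $\beta$ by $\zeta$. Divide each column involving $\beta$ by its highest power of $\zeta$, and let $\zeta\to\infty$. Emission columns and edges inside $\beta$ are unchanged. An edge $(i,k)$ leaving $\beta$ gives $m_{i^-}\otimes m_i\otimes m_k$, and an edge entering $\beta$ gives $m_i\otimes m_k\otimes m_{k^+}$.

These limits lie in $T(R)$, where $R$ is spanned by the vectors of $\beta$, extended generically if $\beta$ is a fixed point. This space meets $U(H'-\beta)$ only in zero. It therefore suffices to show that the limits are independent. All columns are then independent for large $\zeta$, and hence generically.

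A relation among the limits, with emission coefficients $b_k$ and edge coefficients $Z$, has the form

$$
\sum_{k\in\beta}\big(u_k\otimes m_k\otimes m_{k^+}+m_{k^-}\otimes b_k\otimes m_{k^+}+m_{k^-}\otimes m_k\otimes v_k\big)=0,
$$

where $u_k=b_{k^-}+\sum_iZ_{ik}m_i$ and $v_k=b_{k^+}+\sum_jZ_{kj}m_j$.

Choose functionals dual to the vectors of $\beta$. Contracting the first and third factors with the duals of $m_{k^-}$ and $m_{k^+}$ gives $b_k=\lambda_km_k$ for some $\lambda_k$. The other two contractions show that $u_k$ is a multiple of $m_{k^-}$ and $v_k$ is a multiple of $m_{k^+}$.

Any $n$ of the vectors $m_j$ are independent, so the degree bounds force $Z=0$. The relation then reduces to $\lambda_{k^-}+\lambda_k+\lambda_{k^+}=0$ on $\beta$. As in Appendix B, this gives $\lambda=0$. ∎

We use three events, each of which holds with high probability.

**(i) $a(H)=0$.** This is Proposition 4.

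**(ii) Only $o(n^3)$ edges occur in relations among the columns.** Let $\phi(q)$ be the expectation of $nK+|E|-\dim U(H)$. Then

$$
\phi'(q)=\sum_e\Pr\big[c_e\in U(B,E\setminus e)\big].
$$

This is nondecreasing in $q$, and $q\phi'(q)$ is the expected number of edges that occur in some relation. Put $\eta=\gamma/8$. Proposition 3 applies at probability $(1+\eta)q$, with $\gamma/2$ in place of $\gamma$. Hence

$$
\eta q\,\phi'(q)\le\phi((1+\eta)q)=O(n^{8/3}),
$$

and Markov's inequality gives (ii).

**(iii) Every set of $u$ states, $1\le u\le K/100$, contains fewer than $nu/8$ edges of $E$.** The failure probability is at most

$$
\sum_{1\le u\le K/100}K^u\left(\frac{8\mathrm e\,uq}{n}\right)^{nu/8}\le\sum_{u\ge1}\big(K2^{-n/8}\big)^u=o(1).
$$

Suppose that these events hold and $H$ is dependent. Delete blocks and edges to obtain a minimal dependent framed pattern $H'$, with $u$ states and edge set $E'$. By minimality, every edge of $E'$ occurs in a relation, and $H'-\beta$ is independent for every block $\beta$.

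By (i) and Lemma 5, each block of $H'$ has a state with at least $n$ outgoing or at least $n$ incoming edges of $E'$. There are at least $u/4$ blocks, and each edge is counted at most twice. So $|E'|\ge nu/8$. By (iii), $u>K/100$. Then $|E'|\ge\gamma n^3/800$, contradicting (ii). **Q.E.D.**

## F Proof of Theorem 1

Part 2 follows from Proposition 1 with $|G|=Ks$.

For part 1, put $n=N-4$ and $q_\pm=(1\pm\epsilon)s/K$. Choose $\epsilon,\gamma>0$ so that $q_+$ satisfies (2) for all large $N$.

Give the $K^2$ pairs independent uniform labels in $[0,1]$. Let $G$ consist of the $s$ pairs with the smallest labels in each row. This is a uniformly random pattern with $s$ nonzeros per row. Let $G_\pm$ consist of the pairs with labels at most $q_\pm$. By the Chernoff bound, $G_-\subset G\subset G_+$ with high probability. Since $q_-\asymp K^{-1/2}$, a union bound over cuts shows that $G_-$ is strongly connected with high probability.

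We next show that $G_-$ contains a frame with high probability. Its expected number of loops tends to infinity, so we can set aside $K\bmod4$ states with loops. This choice is independent of all other edges. Johansson et al. (2008) prove that the undirected binomial random graph on $v$ vertices, with $4\mid v$ and edge probability $q\gg v^{-3/4}(\log v)^{1/4}$, has a spanning union of disjoint four-cycles with high probability.

The directed statement follows by the coupling of McDiarmid (1980). Start with the two arcs of each pair present or absent together, and make them independent one pair at a time. A union of directed four-cycles uses at most one arc of each pair, so no step lowers the probability that one exists.

Finally, order all frames, and let $\mathcal A_B$ be the event that $B$ is the first frame contained in $G_-$. Let $\mathcal I_B$ be the event that $(B,G_+\setminus B)$ is independent. Conditional on $B\subset G_-$, both events are increasing functions of the labels outside $B$. Harris's inequality (1960) says that increasing events in a product space are positively correlated. With Proposition 5, it gives

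$$
\Pr[\mathcal A_B\cap\mathcal I_B]\ge(1-o(1))\Pr[\mathcal A_B],
$$

uniformly in $B$.

Summing over $B$, we find that with high probability $G$ is strongly connected and contains a frame $B$ for which $(B,G\setminus B)$ is independent. By Proposition 2, $G$ is identifiable. **Q.E.D.**
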